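\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\tX}{\widetilde{\mathbf{X}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\near}[1]{\lfloor #1\rceil}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
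\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Zero modes of half-infinite Gaussian block band matrices with imprimitive variance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider half-infinite hermitian band matrices made of $M\times M$ complex Gaussian blocks. The variance matrix is constant on blocks, bipartite, of bounded block range, bounded below between neighbouring blocks, and stochastic away from the boundary. It need not be translation invariant. We prove that the signed number of square summable zero modes is almost surely the integer nearest to the flux of the variance matrix, unless this flux lies within $O(M^{-1/2})$ of a half-integer. We also determine the decay rates of the most slowly decaying zero modes, with an error much smaller than their spacing.
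\end{abstract}

\section{Model and results}

Generalized Wigner matrices with an imprimitive variance matrix are built from blocks of the form
\begin{equation}\label{HX}
\bH=\begin{bmatrix}\mathbf 0&\bX^*\\ \bX&\mathbf 0\end{bmatrix}.
\end{equation}
Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK} derived the local semicircle law for them from a balance identity: the diagonal of the resolvent is orthogonal to the vector $f$ that equals $+1$ on the columns of $\bX$ and $-1$ on its rows. Eigenvectors with non-zero eigenvalue have equal weight on the two sublattices, so only zero modes can upset the balance. The imbalance is $\dim\ker\bX-\dim\ker\bX^*$. For a finite matrix $\bH=(h_{ij})$ it is the number of columns of $\bX$ minus the number of rows, and it can be written as
\begin{equation}\label{finite}
\sum_i f_i\Bigl(1-\sum_j\E|h_{ij}|^2\Bigr),
\end{equation}
since the variances cancel in pairs.

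We ask what the imbalance is when a doubly infinite band matrix with stochastic variance matrix is cut in half. There are no dimensions to compare now. The sum \eqref{finite} still makes sense, since only rows near the cut contribute, but it is no longer an integer. In this paper we show that for wide complex Gaussian blocks the imbalance is obtained by rounding it.

Let $\bH=(\bH_{xy})_{x,y\ge1}$ be an infinite hermitian matrix of $M\times M$ blocks. We call $x,y$ \emph{sites}. Up to the symmetry, the entries are independent, centred, rotation invariant complex Gaussian variables, and those of $\bH_{xy}$ have variance $s_{xy}/M$. The symmetric matrix $\bS=(s_{xy})$ may depend on $M$. For an integer $R\ge2$ and some $\kappa>0$ we assume the following.
\begin{itemize}
\item[(A1)] {\bf Bipartite band:} $s_{xy}=0$ unless $x-y$ is odd and $|x-y|\le R$.
\item[(A2)] {\bf Unit row sums away from the cut:} $\sum_y s_{xy}\le1$, with equality for $x>R$.
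\item[(A3)] {\bf Connectivity:} $s_{x,x+1}\ge\kappa$ for all $x$.
\end{itemize}
Thus $\bH$ has the form \eqref{HX}, with the columns of $\bX$ at the odd sites and its rows at the even sites. With $f_x:=(-1)^{x+1}$, the sum \eqref{finite} becomes
\begin{equation}\label{flux}
\nu:=M\sum_{x\ge1}f_x\Bigl(1-\sum_y s_{xy}\Bigr)=M\sum_{x\le z<y}f_y\,s_{xy},
\end{equation}
where $z\ge R$ is any even number. We call $\nu$ the \emph{flux}. It is typically of order $M$. The second expression is the analogue for variances of Kitaev's flow of a unitary matrix \cite[Appendix C]{Kitaev}.

Kernels are taken in $\ell^2$, that is, $\ker\bX$ is the space of square summable solutions of $\bX v=0$. To measure decay, let $\cR(x)$ be the effective resistance between $1$ and $x$ in the network on $\{1,\dots,x\}$ with conductances $Ms_{yz}$. It is comparable to $(x-1)/M$. For $a\in\R$ set
\[
n_+(a):=\dim\Bigl\{v:\ \bX v=0,\ \ \sum_x \ee^{a\cR(x)}\norm{v_x}^2<\infty\Bigr\},
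\]
where $v_x\in\mathbb C^M$ is the component at site $x$, and define $n_-(a)$ in the same way with $\bX^*$. We write $\near{t}$ for the integer nearest to $t$.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)}. There is a constant $C_0$, depending only on $R$ and $\kappa$, such that if $\dist(\nu,\Z+\frac12)\ge C_0M^{-1/2}$, then almost surely
\begin{equation}\label{index}
\dim\ker\bX=\max\{\near{\nu},0\},\qquad \dim\ker\bX^*=\max\{-\near{\nu},0\}.
\end{equation}
More generally, let $|a|\le K$ and allow $C_0$ to depend on $K$. If $\dist(\nu-a,\Z+\frac12)\ge C_0M^{-1/2}$, then almost surely
\begin{equation}\label{weighted}
n_+(a)=\max\{\near{\nu-a},0\},\qquad n_-(-a)=\max\{-\near{\nu-a},0\}.
\end{equation}
\end{theorem}

By \eqref{weighted}, when distance is measured by resistance, the decay rates of order one of the solutions of $\bX v=0$ are $\nu-j+\frac12+O(M^{-1/2})$, with integers $j\ge1$. To this accuracy the profile enters only through $\nu$ and $\cR$.

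When only neighbouring sites are coupled, the equation $\bX v=0$ is solved by a product of independent isotropic matrices. Newman's method then gives the following known formula, in which $\Psi=\Gamma'/\Gamma$.

\begin{theorem}[\cite{Newman,Forrester}]\label{thm:old}
Suppose that $s_{x,x+1}$ equals $p\in(0,1)$ for even $x$ and $1-p$ for odd $x$, and that $s_{xy}=0$ for $|x-y|\ne1$. Almost surely, the exponents $-\lim_y y^{-1}\log\norm{v_y}^2$ of the non-zero solutions of $\bX v=0$ are
\[
\tfrac12\Bigl(\log\frac p{1-p}+\Psi(M+1-j)-\Psi(j)\Bigr),\qquad j=1,\dots,M.
\]
\end{theorem}

Here $\nu=Mp$, and since $\ee^{\Psi(j)}=j-\frac12+O(1/j)$ the two theorems agree. See \cite{Shapiro} for the use of such products in the theory of band matrices. For real Gaussian entries $\Psi(\cdot)$ is replaced by $\Psi(\cdot/2)$, and the number to be rounded becomes $\nu+\frac12-p$. So Theorem \ref{thm:main} does not hold for arbitrary distributions of the entries. We do not treat variances that vary within a block, and we do not claim that the exponent $1/2$ is optimal.

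In the physics literature, equally spaced Lyapunov exponents of chiral wires were obtained from a Fokker--Planck equation in \cite{BMSA}; see also \cite{GT} for a solvable continuum model. Altland, Bagrets, Fritz, Kamenev and Schmiedt \cite{ABFKS} derived from a supersymmetric sigma model that a bare, non-integer index of a disordered wire flows to the nearest integer, with transitions at the half-integers. Theorem \ref{thm:main} proves this rounding rule for our class of models and identifies the bare index as \eqref{flux}. On the rigorous side, Graf and Shapiro \cite{GS} showed that the edge index of a chiral chain is the number of negative Lyapunov exponents at zero energy, provided that none vanishes. For hermitian band matrices the order of the localization length is now known \cite{YY,Drogin}. Evaluating the index, however, requires the position of an individual exponent to within a fraction of the spacing. To our knowledge this was available for wide chiral band matrices only in isotropic cases such as Theorem \ref{thm:old}. These do not include a block tridiagonal $\bX$.

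As an application, consider a translation invariant profile: $s_{x,x+k}=p_k$ for even $x$, where $p$ is a probability distribution on the odd integers in $[-R,R]$ with $p_{\pm1}\ge\kappa$. Let $\gamma_j$ be the supremum of those $\gamma$ for which $\bX v=0$ has $j$ independent solutions with $\sum_y\ee^{\gamma y}\norm{v_y}^2<\infty$, and put
\[
\nu(\gamma):=M\,\frac{\sum_k\frac{k+1}2\,p_k\,\ee^{-\gamma k}}{\sum_kp_k\,\ee^{-\gamma k}}.
\]
Then $\nu=\nu(0)$. For example, a block tridiagonal $\bX$ with variances $p_{-3},p_{-1},p_1$ has flux $M(p_1-p_{-3})$.

\begin{corollary}[Quantization of the decay rates]\label{cor}
For a translation invariant profile as above and every $K>0$ there is $C=C(R,\kappa,K)$ with the following property. If $M\ge C$, $j\ge1$, and $\widehat\gamma_j\in[-K,K]$ solves $\nu(\widehat\gamma_j)=j-\frac12$, then almost surely
\[
|\gamma_j-\widehat\gamma_j|\le CM^{-3/2}.
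\]
\end{corollary}

The spacing of the $\widehat\gamma_j$ is of order $M^{-1}$, so each rate is resolved individually.

The proof uses no transfer matrices. We express the law of the null vector of a finite rectangular piece of $\bX$ as a mixture, indexed by spanning trees, of log-concave measures. We then expand this law for large $M$, uniformly in the length. The first correction comes from the trees and from the Gaussian fluctuations, and an identity for resistances shows that the two contributions add up to the constant $\frac12$ for every profile.

That the boundary conditions of a wire select the decay rates of its zero modes was observed in \cite{BRFHMM}. The Kac--Rice formula was applied to eigenvectors of non-hermitian matrices by Fyodorov \cite{Fyodorov}. Han \cite{Han} uses the Jacobian obtained by deleting one row in his study of localization for non-hermitian Gaussian block band matrices.

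\medskip
\emph{Conventions.} Constants $C,c>0$, and those in $O(\cdot)$, depend only on $R$, $\kappa$ and a parameter $K\ge1$. We always take $M$ large in terms of these. This is no loss, since the hypothesis of Theorem \ref{thm:main} forces $M\ge4C_0^2$.

\section{Two exact formulas}\label{sec:exact}

In this section and the next we work on the sites $1,\dots,L$, with $L\ge2$. An \emph{edge} is a pair $e=\{x,y\}$ with $x-y$ odd and $|x-y|\le R$. Its odd end is $e_+$, its even end is $e_-$, and its conductance is $\mu_e=\mu_{xy}:=Ms_{xy}\in[0,M]$. The edges $\{z,z+1\}$ are \emph{short} and the others \emph{long}. The letter $g$ always denotes a short edge, so $\mu_g\ge\kappa M$.

A \emph{charge} is a vector in $\R^L$ with sum zero, and a \emph{potential} is a vector in $\R^L$ modulo constants. With the standard basis $\delta_x$ we write
\[
\chi_e:=\delta_{e_+}-\delta_{e_-},\qquad \nabla_e\psi:=(\chi_e,\psi),\qquad \dv w:=\sum_ew_e\chi_e,\qquad \Delta\psi:=\dv(\mu\nabla\psi).
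\]
The Laplacian $\Delta$ maps potentials bijectively to charges. The effective resistance is $r(x,y):=(\delta_x-\delta_y,\Delta^{-1}(\delta_x-\delta_y))$. Let $\Prob^0$ be the law on spanning trees with $\Prob^0(T)$ proportional to $\prod_{e\in T}\mu_e$. By Kirchhoff's theorem,
\[
\tau_e:=\Prob^0(e\in T)=\mu_e\,r(e_+,e_-).
\]
We use the norms $\norm q_*:=\max_z|\sum_{x\le z}q_x|$ and $\norm\psi_\Lip:=\max_g|\nabla_g\psi|$. At most $R^2$ edges cross any cut, so for a charge $q$
\[
|(q,\psi)|\le L\norm q_*\norm\psi_\Lip,\qquad \norm{\dv w}_*\le R^2\norm w_\infty .
\]

Let $\cB_K$ be the set of charges $b$ with $\norm{b-\dv\mu}_*\le K$. Every charge $q$ is the divergence of a unique $w$ supported on the short edges, and $\norm w_\infty=\norm q_*$. Hence every $b\in\cB_K$ can be written as
\begin{equation}\label{flow}
b=\dv w,\qquad w_e=\lfloor\mu_e\rfloor\ \text{ on long edges},\qquad w_g=\mu_g+O(1)\ge1,
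\end{equation}
and $w$ is integer if $b$ is. For $b\in\cB_K$ we define
\[
Z(b):=\sum_{n:\ \dv n=b}\ \prod_e\frac{\mu_e^{n_e}}{n_e!},\qquad
Y(b):=\int\exp\Bigl((b,\psi)-\sum_e\mu_e\ee^{\nabla_e\psi}\Bigr)\dd\psi .
\]
The sum runs over non-negative integers $n_e$, with $0^0=1$, and the integral runs over potentials. By \eqref{flow}, $Z(b)>0$ for integer $b$, and $Y(b)<\infty$. Let $\Prob_b$ be the probability measure obtained by normalizing the integrand of $Y(b)$.

Given integers $1\le d_x\le M$, let $\bX[d]$ be the submatrix of $\bX$ that keeps the first $d_x$ indices at each site $x$. Write $fd:=(f_xd_x)_x$, and call $d$ \emph{admissible} if $\norm{fd-\dv\mu}_*\le K$. The number of columns of $\bX[d]$ minus the number of rows is $(f,d)$.

If $d$ is admissible and $(f,d)=0$, then \eqref{flow} for $b=fd$ yields a perfect matching of rows and columns through entries of positive variance. So $\bX[d]$ is almost surely invertible. If $(f,d)=1$, the same applies after deleting any column. In that case the kernel of $\bX[d]$ is almost surely spanned by one vector $v$, and no coordinate of $v$ vanishes. For a spanning tree $T$ we then put
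\begin{equation}\label{bT}
b^T_\pm:=fd-\sum_x\delta_x+\sum_{e\in T}\delta_{e_\pm}.
\end{equation}
For $z<L$, at most $z-1$ edges of $T$ lie inside $[1,z]$, and at least $z$ edges meet it. Thus $b^T_\pm\in\cB_{K+R^2}$.

\begin{lemma}\label{lem:law}
Let $d$ be admissible with $(f,d)=1$. Choose a spanning tree with probability
\begin{equation}\label{treelaw}
\Prob(T)\ \propto\ \Prob^0(T)\,Z(b_-^T)\,Y(b_+^T),
\end{equation}
and then choose $\psi$ with law $\Prob_{b^T_+}$. Modulo constants, $(\log\norm{v_y}^2)_{y\text{ odd}}$ has the same law as $(\psi_y)_{y\text{ odd}}$.
\end{lemma}

\begin{proof}
Multiply the matrix by $M$, so that its variances are $\mu_{xy}$. Let $N$ be the number of rows. We denote rows by $i$, their sites by $x$, columns by $k$ and their sites by $y$. The scalar coordinates of $v$ are written $v(k)$. Normalize $v(k_0)=1$ for some $k_0$, and let $\bX'$ be the matrix without column $k_0$. Put
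\[
S_x:=\sum_y\mu_{xy}\norm{v_y}^2,\qquad p_{xy}:=\frac{\mu_{xy}\norm{v_y}^2}{S_x},\qquad w_k:=\frac{|v(k)|^2}{\norm{v_y}^2}.
\]
On the open set where no coordinate vanishes, $v\mapsto\bX[d]v$ is a smooth non-degenerate Gaussian field. Almost surely it has exactly one zero, and its Jacobian $|\det\bX'|^2$ is non-zero. By the Kac--Rice formula \cite[Theorem 6.2]{AW}, the zero has density
\[
\prod_x(\pi S_x)^{-d_x}\ \E\bigl[\,|\det\bX'|^2\bigm|\bX[d]v=0\,\bigr].
\]
Under this conditioning the rows $(X_{ik}v(k))_k$ are independent and centred, with covariances $S_xQ_x$. Here $Q_x$ is the quadratic form that assigns to a vector $t=(t_k)$ its variance under the probability weights $p_{xy}w_k$. Expand the two determinants and integrate out the phases of $v$. The variables $u_k:=\log|v(k)|^2$, taken modulo constants, then have density
\[
[\xi_1\cdots\xi_N]\ {\det}'\Bigl(\sum_i\xi_iQ_{x(i)}\Bigr)=\prod_xd_x!\ \Bigl[\prod_x\xi_x^{d_x}\Bigr]\ {\det}'\Bigl(\sum_x\xi_xQ_x\Bigr).
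\]
Square brackets extract a coefficient, and $\det'$ is the determinant of a form after one coordinate has been set to zero.

Choose one column $k(y)$ at each odd site, and change variables to $\psi_y:=\log\norm{v_y}^2$ and $u'_k:=u_k-u_{k(y)}$ for $k\neq k(y)$. The Jacobian is one, since $\psi_y-u_{k(y)}$ is a function of $u'$. The differential of $\psi_y$ in the direction $t$ is $\bar t_y:=\sum_{k\text{ at }y}w_kt_k$. By the law of total variance,
\[
\sum_x\xi_xQ_x(t)=\sum_y\Bigl(\sum_x\xi_xp_{xy}\Bigr)\sum_{k\text{ at }y}w_k(t_k-\bar t_y)^2+\min_{(\bar t_x)}\sum_{x,y}\xi_xp_{xy}(\bar t_y-\bar t_x)^2 .
\]
The first term involves only the differentials of $u'$, and the $w_k$ depend only on $u'$. The second term is the Schur complement of the block $\mathrm{diag}(\xi_x)$ in the Laplacian with conductances $\xi_xp_{xy}$. We apply the matrix-tree theorem to this Laplacian and integrate out $u'$. The density of $(\psi_y)$ is then proportional to
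\[
\Bigl[\prod_x\xi_x^{d_x+1}\Bigr]\ \prod_y\Bigl(\sum_x\xi_xp_{xy}\Bigr)^{d_y-1}\sum_T\prod_{e\in T}\xi_{e_-}p_e
\ \propto\ \sum_T\ \sum_{n:\ \dv n=b_-^T}\ \prod_{e\in T}p_e\prod_e\frac{p_e^{n_e}}{n_e!}.
\]
Now $\dv(n+1_T)=b_+^T$, and this charge equals $-(d_x+1)$ at even sites. So the last expression is
\[
\sum_T\Bigl(\prod_{e\in T}\mu_e\Bigr)Z(b_-^T)\prod_y\ee^{(b_+^T)_y\psi_y}\prod_xS_x^{-d_x-1}.
\]
It remains to insert $d_x!\,S_x^{-d_x-1}=\int\exp(-(d_x+1)\psi_x-S_x\ee^{-\psi_x})\,\dd\psi_x$ at each even site.
\end{proof}

The second formula is a weighted form of Foster's identity $\sum_e\tau_e=L-1$. It is equivalent to a known property of the resistance curvature (cf.\ \cite{DL}), and we include its short proof.

\begin{lemma}\label{lem:foster}
If $\Delta U=\delta_y-\delta_{y'}$, then
\[
\sum_xU_x-\sum_e\tau_e\,\frac{U_{e_+}+U_{e_-}}2=\frac{U_y+U_{y'}}2 .
\]
\end{lemma}

\begin{proof}
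Let $\Gamma$ be the symmetric Green function grounded at $y'$, so that $\Delta\Gamma_{\cdot\,x}=\delta_x-\delta_{y'}$ and $\Gamma_{y'x}=0$. Put $h_x:=\Gamma_{xx}$. Since $r(x,z)=h_x+h_z-2\Gamma_{xz}$,
\[
\sum_{e\ni x}\tau_e=2\sum_z\mu_{xz}(\Gamma_{xx}-\Gamma_{zx})-\sum_z\mu_{xz}(h_x-h_z)=2\cdot1_{x\ne y'}-(\Delta h)_x .
\]
Multiply by $U_x/2$, sum over $x$, and use $(U,\Delta h)=h_y=r(y,y')=U_y-U_{y'}$.
\end{proof}

\section{Expanding the law of the null vector}\label{sec:expand}

The aim of this section is the following estimate, which is uniform in $L$.

\begin{proposition}\label{prop}
Let $d$ be admissible with $(f,d)=1$, and let $v$ span the kernel of $\bX[d]$. For any odd sites $y,y'$, with probability at least $1-4\ee^{-L/M^2}$,
\[
\log\frac{\norm{v_y}^2}{\norm{v_{y'}}^2}=\Bigl(fd-\dv\mu-\frac{\delta_y+\delta_{y'}}2,\ \Delta^{-1}(\delta_y-\delta_{y'})\Bigr)+O(LM^{-3/2}).
\]
\end{proposition}

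We treat in turn the Laplacian, the measures $\Prob_b$, the weights $Z$ and the tree. The first three lemmas use only $\mu_g\ge\kappa M$ and $\sum_y\mu_{xy}\le M$. Their constants are therefore unchanged if all long conductances are multiplied by some $t\in[0,1]$. We denote these conductances by $\mu^t$. We write $O_*$ for errors measured in $\norm\cdot_*$.

\begin{lemma}\label{lem:elliptic}
For every potential, $\norm\psi_\Lip\le CM^{-1}\norm{\Delta\psi}_*$.
\end{lemma}

\begin{proof}
Fix $z_0$ and $0<\varepsilon\le1/R$. Put $D_z:=\psi_z-\psi_{z+1}$ and $\omega_z:=\ee^{-\varepsilon|z-z_0|}$, and define $\phi$ by $\phi_z-\phi_{z+1}=\omega_zD_z$. On the edge $\{z,z+1\}$ we have $\nabla\psi\,\nabla\phi=\omega_zD_z^2$. On a long edge $\{x,y\}$, with sums over $x\le z<y$,
\[
\nabla\psi\,\nabla\phi=\omega_x\Bigl(\sum D_z\Bigr)^2+\Bigl(\sum D_z\Bigr)\sum(\omega_z-\omega_x)D_z\ \ge\ -C\varepsilon\sum\omega_zD_z^2 .
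\]
Consequently
\[
(\kappa-C\varepsilon)M\sum_z\omega_zD_z^2\le(\Delta\psi,\phi)\le\norm{\Delta\psi}_*\sum_z\omega_z|D_z| .
\]
Take $\varepsilon$ to be a small constant. Cauchy--Schwarz then gives $|D_{z_0}|\le CM^{-1}\norm{\Delta\psi}_*$.
\end{proof}

\begin{lemma}\label{lem:Y}
For $b\in\cB_K$,
\[
\bigl\lVert\E_b\psi-\Delta^{-1}\bigl(b-\dv\mu-\tfrac12\dv\tau\bigr)\bigr\rVert_\Lip\le CM^{-3/2}.
\]
Moreover, $|\log Y(b)-\log Y(b')|\le CL/M$ for $b,b'\in\cB_K$.
\end{lemma}

\begin{proof}
Write $\theta_e:=\nabla_e\psi$, $\lambda_e:=\mu_e\ee^{\theta_e}$ and $\Lambda:=\norm{\E_b\psi}_\Lip$. Integration by parts gives, for every edge $h$,
\begin{equation}\label{ward}
\dv\E_b\lambda=b,\qquad \sum_e\Cov_b(\lambda_e,\theta_h)\,\chi_e=\chi_h .
\end{equation}

Suppose first that $\Lambda\le1$. In the coordinates $(\theta_g)$ the measure $\Prob_b$ has density $\ee^{-V}$ with $V''\ge\mathrm{diag}(\lambda_g)$. The Brascamp--Lieb inequality $\Var F\le\E(F',(V'')^{-1}F')$ \cite{BL} therefore gives $\Var_b\lambda_g\le\E_b\lambda_g$. By Jensen's inequality $\E_b\lambda_g\ge cM$. So, by Chebyshev's inequality, $\theta_g$ lies within $CM^{-1/2}$ of a constant with probability at least $3/4$.

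Borell's lemma \cite{Borell} states that if a symmetric convex set $A$ has measure at least $3/4$ under a log-concave law, then the complement of $tA$ has measure at most $3^{-t/2}$ for $t\ge1$. Hence $\theta_g-\E_b\theta_g$ has exponential tails on the scale $M^{-1/2}$. The same holds for every $\theta_e$, since it is a signed sum of at most $R$ of the $\theta_g$. It follows that
\[
\E_b\lambda_e=\mu_e\,\ee^{\E_b\theta_e}\bigl(1+\tfrac12\Var_b\theta_e+O(M^{-3/2})\bigr),\qquad \Var_b\theta_e\le C/M .
\]
The first identity in \eqref{ward} now reads
\begin{equation}\label{sce}
\Delta\E_b\psi=b-\dv\mu-\tfrac12\dv(\mu\Var_b\theta)+O_*(M\Lambda^2+\Lambda+M^{-1/2}).
\end{equation}
Lemma \ref{lem:elliptic} yields $\Lambda\le C/M+C\Lambda^2$. Thus in all cases either $\Lambda\le C/M$ or $\Lambda\ge c$.

To exclude the second alternative, replace $\mu$ by $\mu^t$ while keeping $b-\dv\mu$ fixed. The unnormalized density depends on $t$ only through the factors $\exp(t\mu_e(\theta_e-\ee^{\theta_e}))\le1$ of the long edges. Hence $\Lambda$ is continuous in $t$ by dominated convergence. At $t=0$ the $\lambda_g$ are independent Gamma variables with shapes $\mu_g+O(1)$, so $\Lambda=O(1/M)$. Therefore $\Lambda\le C/M$ at $t=1$ as well.

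Expanding $\ee^{\theta_e}$ to first order, we now obtain
\[
\Cov_b(\lambda_e,\theta_h)=\mu_e\bigl(\Cov_b(\theta_e,\theta_h)+O(M^{-3/2})\bigr).
\]
By the second identity in \eqref{ward}, the potential $\phi:=\Cov_b(\psi,\theta_h)$ satisfies $\Delta\phi=\chi_h+O_*(M^{-1/2})$. Lemma \ref{lem:elliptic} gives
\[
\mu_h\Var_b\theta_h=\mu_h\nabla_h\phi=\tau_h+O(M^{-1/2}).
\]
Inserting this into \eqref{sce} and using Lemma \ref{lem:elliptic} once more proves the first claim. The second follows because $\cB_K$ is convex and the gradient of $\log Y$ is $\E_b\psi$.
\end{proof}

\begin{lemma}\label{lem:Z}
For integer $b,b'\in\cB_K$ we have $|\log Z(b)-\log Z(b')|\le CL/M$.
\end{lemma}

\begin{proof}
All charges below are integer and lie in $\cB_{K+R+3}$, where $Z>0$. We first show that
\begin{equation}\label{logconc}
Z(b)^2\ge Z(b+\chi_g)\,Z(b-\chi_g).
\end{equation}
Let $A(b)$ be the square matrix with $|b_x|$ rows for each even site $x$, with $b_y$ columns for each odd site $y$, and with entries $\mu_{xy}$. Then $\per A(b)=Z(b)\prod_z|b_z|!$. Take $x=g_-$ and $y=g_+$. Let $\alpha$ be a row of $A(b+\chi_g)$ belonging to $x$; it occurs at least twice. Let $\beta$ be the indicator of the $b_y+1$ columns belonging to $y$. The Alexandrov--Fenchel inequality for non-negative matrices \cite{Egorychev} says that
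\[
\per(\alpha,\beta,\dots)^2\ge\per(\alpha,\alpha,\dots)\per(\beta,\beta,\dots),
\]
where the dots stand for the remaining rows. The three permanents equal $(b_y+1)\per A(b)$, $\per A(b+\chi_g)$ and $(b_y+1)b_y\per A(b-\chi_g)$. This gives \eqref{logconc}, even with an extra factor $1+1/|b_x|$ on the right.

Regard the terms of $Z(b)$ as probability weights for $n$. Put $\rho_e(b):=Z(b-\chi_e)/Z(b)$ and $N_e(b):=\mu_e\rho_e(b)$. For short edges $g,h$,
\[
\E\,n_e=N_e(b),\qquad \E\,n_g(n_h-1_{g=h})=N_g(b)\,N_h(b-\chi_g).
\]
By \eqref{logconc} we have $N_g(b-\chi_g)\le N_g(b)$, and hence $\Var n_g\le N_g(b)$. Cauchy--Schwarz and $N_h\le2M$ then give
\[
|N_h(b-\chi_g)-N_h(b)|\le1+\frac{|\Cov(n_g,n_h)|}{N_g(b)}\le1+\Bigl(\frac{2M}{N_g(b)}\Bigr)^{1/2}.
\]
Let $\Lambda(b):=\max_g|\log\rho_g(b)|$. If $\Lambda(b)\le1$, then $N_g(b+\chi_g)\ge N_g(b)\ge cM$, and so
\begin{equation}\label{hop}
|\log\rho_h(b\pm\chi_g)-\log\rho_h(b)|\le C/M\qquad\text{for all short }g,h.
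\end{equation}

Suppose that $b\in\cB_K$ and $\Lambda(b)\le\frac12$, and define $\phi$ by $\nabla_g\phi=\log\rho_g(b)$. Each $\chi_e$ is a signed sum of at most $R$ of the $\chi_g$. Telescoping and using \eqref{hop} at each step, we get $\log\rho_e(b)=\nabla_e\phi+O(1/M)$ for all edges. The identity $\dv N(b)=b$ becomes
\[
\Delta\phi=b-\dv\mu+O_*(1+M\Lambda(b)^2).
\]
By Lemma \ref{lem:elliptic}, $\Lambda(b)\le C/M+C\Lambda(b)^2$. Thus each $b\in\cB_K$ either satisfies $\Lambda(b)\le C/M$, in which case we call it good, or has $\Lambda(b)\ge c$.

In the coordinates $\sum_{x\le z}b_x$ the set $\cB_K$ is a cube, and the steps $\pm\chi_g$ are unit coordinate steps. By \eqref{hop}, if one integer point of the cube is good, then all are.

Now replace $\mu$ by $\mu^t$, so that the cube moves with $t$. Given $t_0$, an integer point nearest to the centre of the cube stays in the cube for $t$ near $t_0$, and $\Lambda$ at this point is continuous in $t$. Hence the property that all points are good is locally constant in $t$. It holds at $t=0$, where $n$ is deterministic and $n_g=\mu_g+O(1)$. So it holds at $t=1$. Any two integer points of $\cB_K$ are joined inside $\cB_K$ by at most $2KL$ steps, and the lemma follows.
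\end{proof}

\begin{lemma}\label{lem:tree}
Let $h\in\R^L$ satisfy $\norm h_\Lip\le1$. Under the law \eqref{treelaw}, with probability at least $1-2\ee^{-L/M}$,
\[
\Bigl|\sum_{e\in T}h_{e_+}-\sum_e\tau_eh_{e_+}\Bigr|\le CLM^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $F(T)$ be the difference inside the modulus. It is centred under $\Prob^0$. Tilting $\Prob^0$ by $\ee^{tF}$, with $|t|\le1$, gives the spanning tree measure with conductances $c_e=\mu_e\exp(th_{e_+})$. By the transfer current theorem \cite{BP}, this measure is determinantal, and its kernel is the orthogonal projection $\Pi$ onto the space of vectors $(\sqrt{c_e}\,\nabla_e\phi)_e$. Let $D$ be multiplication by $h_{e_+}$. The variance of $F$ under the tilted measure is
\[
\Tr(D^2\Pi)-\Tr(D\Pi D\Pi)=\norm{(1-\Pi)D\Pi}_{\mathrm{HS}}^2\le L\,\norm{(1-\Pi)D\Pi}^2 .
\]
Given $\phi$, define $\phi'$ by $\nabla_g\phi'=h_{g_+}\nabla_g\phi$. For every edge $e$,
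\[
|h_{e_+}\nabla_e\phi-\nabla_e\phi'|\le R\sum_g|\nabla_g\phi|,
\]
where $g$ runs over the short edges between the ends of $e$. For these $g$ we have $c_e\le Cc_g$. Hence $\norm{(1-\Pi)D\Pi}\le C$, and so $\E^0\ee^{tF}\le\ee^{CLt^2}$.

By Lemmas \ref{lem:Y} and \ref{lem:Z}, the law \eqref{treelaw} is at most $\ee^{CL/M}\Prob^0$. Markov's inequality with $t=\pm M^{-1/2}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $q:=\delta_y-\delta_{y'}$ and choose $U$ with $\Delta U=q$. Then $\norm U_\Lip\le C/M$. By Lemma \ref{lem:law} it suffices to study $(q,\psi)$. Condition on $T$. Tilting $\Prob_{b_+^T}$ by $\ee^{t(q,\psi)}$ gives $\Prob_{b_+^T+tq}$. For $|t|\le M^{-1/2}$, Lemma \ref{lem:Y} and $(U,q)\le CL/M$ show that the tilted mean of $(q,\psi)$ is $m(T)+O(LM^{-3/2})$, where
\[
m(T):=\bigl(U,\ b_+^T-\dv\mu-\tfrac12\dv\tau\bigr).
\]
Integrating in $t$ gives
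\[
\E_{b_+^T}\exp\bigl(\pm M^{-1/2}((q,\psi)-m(T))\bigr)\le\ee^{CL/M^2}.
\]
So $(q,\psi)=m(T)+O(LM^{-3/2})$ with probability at least $1-2\ee^{-L/M^2}$. By \eqref{bT} and Lemma \ref{lem:tree}, with probability at least $1-2\ee^{-L/M}$,
\[
m(T)=(U,fd-\dv\mu)-\sum_xU_x+\sum_e\tau_e\Bigl(U_{e_+}-\frac{U_{e_+}-U_{e_-}}2\Bigr)+O(LM^{-3/2}).
\]
By Lemma \ref{lem:foster}, the two sums combine to $-(U_y+U_{y'})/2$.
\end{proof}

\section{Passing from finite matrices to the half-line}

We first compare the resistance $r$ in $[1,L]$ with $\cR$. For $1\le x\le y\le L$ we claim that
\begin{equation}\label{resist}
r(x,y)=\cR(y)-\cR(x)+O(1/M),\qquad c\,\frac{y-x}M\le r(x,y)\le C\,\frac{y-x}M .
\end{equation}
Recall that $r(x,y)$ is the maximum over $\phi$ of $2(\phi_x-\phi_y)-\sum_e\mu_e(\nabla_e\phi)^2$. Keeping only the short edges gives the upper bound. A function with slope $-c/M$ on $[x,y]$, constant on either side, gives the lower bound.

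Let $\tilde r(x,y)\ge r(x,y)$ be the resistance in the network restricted to $[x,y]$. Its maximizer has Lipschitz norm at most $C/M$, by Lemma \ref{lem:elliptic} on that interval. Extend it by constants. Only $O(1)$ further edges contribute, each with energy $O(1/M)$, so $r(x,y)=\tilde r(x,y)+O(1/M)$. In the same way, dropping the edges that straddle $x$ and gluing two maximizers gives $\tilde r(1,y)=\tilde r(1,x)+\tilde r(x,y)+O(1/M)$. This proves \eqref{resist}.

Fix $|a|\le K$, let $W$ be multiplication by $\ee^{a\cR(x)/2}$, and set $\tX:=W\bX W^{-1}$. Then
\[
n_+(a)=\dim\ker\tX,\qquad n_-(-a)=\dim\ker\tX^* .
\]
By \eqref{resist} the variances of $\tX$ are bounded. Hence almost surely, for all large $L$,
\begin{equation}\label{growth}
\norm{\tX_{xy}}\le L\qquad\text{for }x,y\le L+R .
\end{equation}

\begin{lemma}\label{lem:one}
Almost surely, at least one of $\ker\tX$ and $\ker\tX^*$ is trivial.
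\end{lemma}

\begin{proof}
Let $I$ and $J$ be finite sets of rows and columns with $|I|\ge|J|\ge1$, such that each row in $I$ has an entry of positive variance in $J$. Then almost surely $\tX_{IJ}$ has no null vector with all coordinates non-zero. Indeed, let $m$ be the number of its random entries. The pairs consisting of a matrix and such a vector, up to scaling, form a complex manifold of dimension $m-|I|+|J|-1<m$. Its projection to the matrices has measure zero. We assume that this holds for all of the countably many pairs $(I,J)$.

Let $v\ne0$ solve $\tX v=0$, and let $V$ be the set of sites with $v_y\ne0$. Let $J$ consist of the non-zero coordinates of $v$ at sites up to $L$. Let $I$ consist of all rows at those sites up to $L-R$ that are nearest neighbours of $V$. For large $L$ we must then have
\[
|I|<|J|\le M\,|V\cap[1,L]| .
\]
The neighbours of $V$ include the sites $y+1$ for $y\in V$, and in addition the sites $y-1$ for those $y\in V$ with $y\ge3$ and $y-2\notin V$. The first family shows that $V$ is infinite. The second family must then be finite. So $V$ contains all large odd sites. In the same way, a non-zero solution of $\tX^*u=0$ is non-zero at all large even sites.

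If both kernels are non-trivial, there are therefore $u\in\ker\tX^*$, $v\in\ker\tX$ and an entry $(i,k)$ of positive variance with $u(i)v(k)\ne0$. Fix $(i,k)$ and all the other entries, subject to \eqref{growth}. We claim that this happens for at most one value of $\widetilde X_{ik}$. Suppose that it happens for $\tX$ and $\tX'$, which differ by $t$ in this entry. With $v\in\ker\tX$ and $u'\in\ker(\tX')^*$ as above,
\[
0=((\tX')^*u',v)=(u',\tX'v)=t\,\overline{u'(i)}\,v(k),
\]
so $t=0$. To justify the middle equality, truncate both sums at site $L$. They differ by at most $CL$ times the product of the norms of $u'$ and $v$ on $[L-R,L+R]$. This product is summable in $L$, so the difference tends to zero along a subsequence. Fubini's theorem and a union over $(i,k)$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to prove \eqref{weighted}. Put
\[
j:=\near{\nu-a},\qquad \eta:=\tfrac12-|\nu-a-j|\ \ge\ C_0M^{-1/2}.
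\]
By Lemma \ref{lem:one} we only need to show that $\dim\ker\tX-\dim\ker\tX^*=j$. We do this by deleting near the boundary $j$ more columns than rows, and inverting what remains.

\emph{Truncation.} Set $d^\circ_x:=\lfloor M\sum_ys_{xy}\rfloor$, which equals $M$ for $x>R$. By \eqref{flux}, after lowering $d^\circ_1$ or $d^\circ_2$ by a bounded amount we have
\begin{equation}\label{deleted}
\sum_xf_x(M-d_x^\circ)=j .
\end{equation}
For $L\ge4R$ set $d^L_x:=d^\circ_x$ for $x\le L-R$, and $d^L_x:=\lfloor M\sum_{y\le L}s_{xy}\rfloor$ for $L-R<x\le L$. Then $fd^L-\dv\mu$ has bounded entries and is supported on the first $R$ and the last $R$ sites of $[1,L]$. After lowering $d^L_{L-1}$ or $d^L_L$ by a bounded amount we also have $(f,d^L)=0$.

The charge $fd^L-\dv\mu$ now has total $\nu-j$ at the left end, by \eqref{deleted}, and hence total $j-\nu$ at the right end. In particular $d^L$ is admissible, with a larger constant in place of $K$, and $\bX_L:=\bX[d^L]$ is almost surely invertible.

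\emph{Decay of the inverse.} Let $i$ be a row of $\bX_L$ at site $x$, and let $v$ span the kernel of $\bX_L$ with this row deleted. Column $i$ of $\bX_L^{-1}$ equals $v/(\bX_Lv)(i)$. Given the other rows, the denominator is complex Gaussian with variance at least $\kappa\norm{v_{x-1}}^2/M$. Its squared modulus is therefore at least $L^{-3}\kappa\norm{v_{x-1}}^2/M$, with probability at least $1-L^{-3}$.

Deleting the row adds $\delta_x$ to $fd^L$. We apply Proposition \ref{prop} with $y'=x-1$. By Lemma \ref{lem:elliptic}, moving a bounded charge by at most $R$ sites in either argument changes the inner product there by $O(1/M)$. Thus, with probability at least $1-4\ee^{-L/M^2}$,
\begin{align*}
\log\frac{\norm{v_y}^2}{\norm{v_{x-1}}^2}
&=\Bigl((\nu-j)(\delta_1-\delta_L)+\frac{\delta_x-\delta_y}2,\ \Delta^{-1}(\delta_y-\delta_x)\Bigr)+O(LM^{-3/2})\\
&=-(\nu-j)\bigl(\cR(y)-\cR(x)\bigr)-\tfrac12\,|\cR(y)-\cR(x)|+O(LM^{-3/2}).
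\end{align*}
The second line uses \eqref{resist} and the identity $(q,\Delta^{-1}q')=-\frac12\sum_{z,z'}q_zq'_{z'}r(z,z')$ for charges $q,q'$.

Let $\bG_L:=W\bX_L^{-1}W^{-1}$, extended by zero. The failure probabilities above, summed over $i$ and $y$, are summable in $L$. So almost surely, for all large $L$ and all $x,y$,
\[
\norm{(\bG_L)_{yx}}^2\le\exp\bigl(-\eta\,|\cR(y)-\cR(x)|+CLM^{-3/2}\bigr).
\]
Put $\beta:=c\eta/M$. If $C_0$ is large enough, \eqref{resist} gives
\begin{equation}\label{decay}
\norm{(\bG_L)_{yx}}\le\exp\bigl(-\beta|x-y|+\beta L/10\bigr).
\end{equation}
The rest of the argument is deterministic and uses only \eqref{growth} and \eqref{decay}.

\emph{The limit $L\to\infty$.} Let $\tX^\circ:=W\bX[d^\circ]W^{-1}$, and let $h$ be supported on the sites up to $2R$. We claim that $\tX^\circ v=h$ has exactly one solution in $\ell^2$, namely the limit of $v^L:=\bG_Lh$ along the multiples $L$ of $R$.

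The error $h^L:=\tX^\circ v^L-h$ vanishes on the rows of $\bX_L$. It is therefore supported in $(L-R,L+R]$, and it involves $v^L$ only at sites beyond $L-2R$. By \eqref{growth} and \eqref{decay}, $\norm{h^L}\le\ee^{-4\beta L/5}$ for large $L$. Every column of $\bX_L$ is a column of $\bX_{L+R}$, so $v^{L+R}-v^L=-\bG_{L+R}h^L$. This has norm at most $\ee^{-\beta L/2}$ for large $L$. Hence $v^L$ converges in $\ell^2$, and the limit solves the equation.

For uniqueness, let $\tX^\circ v=0$ with $v\in\ell^2$, and let $P_L$ be the projection onto the columns of $\bX_L$. Then $P_Lv=-\bG_L\tX^\circ(1-P_L)v$. On the rows of $\bX_L$, the vector $\tX^\circ(1-P_L)v$ is supported beyond $L-2R$ and has norm at most $CL\norm v$. Letting $L\to\infty$ in \eqref{decay} gives $v_y=0$ for each $y$. This proves the claim. The same proof applies to $(\tX^\circ)^*$, with $\bG_L^*$ in place of $\bG_L$.

Finally, we separate the finitely many deleted rows and columns, and form the Schur complement:
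\[
\tX=\begin{bmatrix}\mathbf D&\mathbf B_1\\ \mathbf B_2&\tX^\circ\end{bmatrix},\qquad
\boldsymbol\Sigma:=\mathbf D-\lim_L\mathbf B_1\bG_L\mathbf B_2 .
\]
The matrices $\mathbf B_1$ and $\mathbf B_2$ are supported on the sites up to $2R$. By the claim, $\ker\tX$ is isomorphic to $\ker\boldsymbol\Sigma$, and $\ker\tX^*$ is isomorphic to $\ker\boldsymbol\Sigma^*$. By \eqref{deleted}, the number of columns of the finite matrix $\boldsymbol\Sigma$ minus the number of its rows is $j$. Hence $\dim\ker\tX-\dim\ker\tX^*=j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For a translation invariant profile, a step $k>0$ is missing from the row sums of $(k+1)/2$ odd sites. A step $k<0$ is missing from those of $-(k+1)/2$ even sites. So \eqref{flux} gives $\nu=\nu(0)$.

Let $|\gamma|\le K+1$. The substitution $v_y\mapsto\ee^{\gamma y/2}v_y$, together with a rescaling of the rows, turns $\bX$ into a matrix of the same kind whose profile is proportional to $p_k\ee^{-\gamma k}$. This profile satisfies (A1)--(A3) with a smaller $\kappa$, and its flux is $\nu(\gamma)$. The derivative $-\nu'(\gamma)$ is $M/2$ times the variance of $k$ under the new profile, so it lies between $cM$ and $CM$.

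Apply \eqref{index} at $\gamma=\widehat\gamma_j\mp C'M^{-3/2}$, with a large constant $C'$. Almost surely, the space of solutions with $\sum_y\ee^{\gamma y}\norm{v_y}^2<\infty$ has dimension $j$ at the smaller of these two values and $j-1$ at the larger. Therefore $\gamma_j$ lies between them.
\end{proof}

\end{document}
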